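# Efficient Learning of Linear Separators under Bounded Noise and Mixture Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the learning of homogeneous linear separators in $\mathbb R^d$ under Massart noise, where each label is flipped with an unknown probability $\eta(x)\le(1-\beta)/2$. Awasthi, Balcan, Haghtalab and Urner showed that arbitrarily small excess error can be reached in polynomial time when the marginal is uniform on the ball and $\beta$ is very close to $1$. Later work covers every $\beta>0$ and every marginal that is well behaved in a single coordinate system.

We give a polynomial time algorithm for **any unknown mixture of $k$ centered log-concave distributions, with arbitrary weights and covariances**. It reaches excess error $\epsilon$ in time $\mathrm{poly}(d,k,1/\beta,1/\epsilon)$ and requests $\tilde O(k^2d\,\beta^{-2}\log(1/\epsilon))$ labels. There is no margin or separation assumption, and no condition number appears in the bounds. The components may also be heavy tailed.

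We also show that neither a change of coordinates nor localization around the current hypothesis is enough for such mixtures, and that $\Omega(k)$ labels are necessary.

## 1 Introduction

**Overview.** Under Massart noise the Bayes classifier is a linear separator, and an adversary chooses a separate flipping probability, at most $\eta=(1-\beta)/2$, for every point. We ask for which marginal distributions one can reach error $\mathrm{OPT}+\epsilon$ in polynomial time. The first positive answer is due to Awasthi, Balcan, Haghtalab and Urner [1]. It applies to the uniform distribution on the ball and $\beta>1-3.6\times10^{-6}$, and uses roughly $d^2\log(1/\epsilon)$ labels. We extend this theorem to every $\beta>0$ and to mixtures of polynomially many differently shaped components.

**Motivation.** The restriction on $\beta$ has since been removed, and the uniform distribution has been replaced by *well-behaved* distributions [2, 16, 27, 28, 29]. These have light tails, and their two-dimensional projections have densities that are bounded above, and bounded below near the origin. The running times are polynomial in those bounds. Thus the whole distribution has to be reasonably round after one linear map.

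This requirement is not preserved when data from several populations are pooled, although the Massart condition is. A direction in which one population barely varies may carry all the variance of another, and then no linear map makes both round. On the other hand, with no assumption on the marginal there is strong evidence that $\mathrm{OPT}+\epsilon$ cannot be reached in polynomial time [8, 14, 23]. Mixtures are a natural class between these two cases.

**Our Results.** Theorem 1 gives a proper, polynomial time, active learning algorithm for mixtures of $k$ components. Each component is an arbitrary invertible linear image of a distribution that satisfies two mild conditions on angles. Centered log-concave distributions, centered elliptical distributions and the well-behaved distributions above all qualify. The algorithm needs an upper bound on $k$. It is not told which component generated an example, and it never estimates the mixture. To our knowledge, no algorithm with running time polynomial in $d$, $k$ and $1/\epsilon$ was known, even for Gaussian components.

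For one log-concave component and constant confidence, the label bound is $O(d\beta^{-2}\log(d/(\beta\epsilon)))$. The lower bound for the uniform distribution is $\Omega(d\beta^{-2}\log(1/\epsilon))$ [27], so the added generality costs little in labels. Our running time and unlabeled sample size are polynomials of high degree. For $k=1$ they are worse than those of [27, 28].

The main new idea is to make use of the situation in which margin-based learning gets stuck. We query points near the boundary of the current hypothesis until almost none are left. At that moment, either the direction of the target is known, or there is a plane in which every relevant component looks like a thin needle through the origin. In the first case we can label a whole component. In the second we can divide the data into two groups without cutting any component. Only $2k-1$ such steps can occur.

Section 4 shows, on a mixture of three Gaussians, why earlier guarantees and update rules do not suffice. Section 5 shows that the number of labels must grow at least linearly in $k$.

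**Related Work.** The closest results are those for a single well-behaved marginal. Awasthi et al. [2] handle isotropic log-concave marginals for constant $\beta$. Yan and Zhang [27] obtain nearly optimal label complexity on the sphere. Diakonikolas et al. [16] and Zhang, Shen and Awasthi [29] obtain polynomial dependence on $1/\beta$ beyond the sphere. Zhang and Li [28] use $\tilde O(d\beta^{-2}\,\mathrm{polylog}(1/\epsilon))$ labels under well-behaved marginals. The extension to Tsybakov noise [11] makes similar distributional assumptions.

Without distributional assumptions, error $\eta+\epsilon$ is achievable [8, 10, 15], but $\eta$ can be far larger than OPT. Mixtures of log-concave distributions have been studied under adversarial and malicious noise with a large margin assumption [25, 26]. Recent algorithms for adversarial noise under log-concave marginals [13, 30] give multiplicative approximations to OPT. For Gaussian mixtures one could first estimate the components and then isolate them by rejection sampling, but the exponent in the running time of that estimation grows with $k$ [3].

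Some centering condition is to be expected. Appending a constant coordinate turns affine halfspaces under the Gaussian into homogeneous ones under an uncentered Gaussian. That problem has a superpolynomial statistical query lower bound under Massart noise [12].

Several of our tools come from earlier work.

- Querying where plausible hypotheses disagree is the principle of Query by Committee [18].
- Following the centroid of a log-concave density is the method of Bertsimas and Vempala [5]. Paes Leme, Podimata and Schneider [24] use soft updates of such a density to tolerate corruptions.
- Our update uses the leaky ReLU loss of [7, 10].
- Applying a Forster transform and then removing the points of large margin is done in [15, 17, 19].
- Condition (R2) below is the inequality that Balcan and Long [4] proved for isotropic log-concave distributions.

## 2 Preliminaries

Examples $(x,y)\in\mathbb R^d\times\{-1,1\}$, with $d\ge2$, are drawn from a distribution whose marginal on $x$ is $D$. We write $h_w(x)=\mathrm{sign}(w\cdot x)$ and $\mathrm{err}(w)=\Pr[h_w(x)\ne y]$. The Euclidean norm is $|\cdot|$, the operator norm is $\|\cdot\|$, and $\theta(u,v)$ is the angle between $u$ and $v$.

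The *Massart condition* with parameter $\beta\in(0,1]$ says that there is a unit vector $w^*$ with
$$\mathbb E[\,y\,h_{w^*}(x)\mid x\,]\ge\beta\qquad\text{for all }x.$$
With $\mathrm{dis}(w)=\Pr_D[h_w\ne h_{w^*}]$, it implies
$$\beta\,\mathrm{dis}(w)\le \mathrm{err}(w)-\mathrm{err}(w^*)\le\mathrm{dis}(w).\tag{1}$$

The learner draws unlabeled examples and may request the label of each one once. We count operations on real numbers. As is usual even for noiseless proper learning, we regard solving one linear program as a polynomial time step. The cost of that step also depends on the bit length of the examples.

**Definition 1.** Let $K\ge1$. A random vector $z\in\mathbb R^d$ is *$K$-regular* if, for all unit vectors $u,v$ and all $s>0$,

- **(R1)** $\Pr[\,|u\cdot z|\le s|z|\,]\le K\sqrt s$;
- **(R2)** $\Pr[h_u(z)\ne h_v(z)]\ge\theta(u,v)/K$.

The distribution $D$ is a *$(k,K)$-mixture* if it is generated as follows. An index $j\in\{1,\dots,k\}$ is drawn with probability $\pi_j$. Then $z$ is drawn from a $K$-regular distribution $\mathcal Z_j$, and $x=A_jz$ for an invertible matrix $A_j$. The weights, the matrices and the distributions $\mathcal Z_j$ are otherwise arbitrary and unknown.

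The following lemma, proved in Appendix A, supplies examples.

**Lemma 1.**

(a) Let $U\ge1$, and suppose $\mathbb E(u\cdot z)^2\le U$ for every unit $u$. Suppose every two-dimensional projection of $z$ has a density that is at most $U$ everywhere, and at least $1/U$ on the disc of radius $1/U$ around the origin. Then $z$ is $((d+4)U+U^3)$-regular.

(b) Multiplying $z$ by a nonzero random scalar, which may depend on $z$, preserves $K$-regularity.

Part (a) covers the distributions of [16, 28], with $U$ polynomial in their parameters. It covers isotropic log-concave distributions with $U=O(1)$, by Fact 3 in Appendix A. Hence **every mixture of $k$ mean-zero log-concave densities is a $(k,O(d))$-mixture**.

By part (b), centered elliptical components are also allowed, however heavy their tails. So are multivariate Cauchy components with arbitrary centers and an affine target, since for a Cauchy vector $x$ the vector $(x,1)$ is a random multiple of a centered Gaussian.

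## 3 Computationally Efficient Algorithm for Mixtures

**Theorem 1.** Let $D$ be a $(k,K)$-mixture, let the Massart condition hold with parameter $\beta>0$, and let $\epsilon,\delta\in(0,1/2)$. Given $k,K,\beta,\epsilon,\delta$, Algorithm 2 runs in time $\mathrm{poly}(d,k,K,1/\beta,1/\epsilon,1/\delta)$ and requests
$$O\!\left(\frac{k^2d}{\beta^2}\,\log\frac{dkK}{\beta\epsilon\delta}\,\log\frac k\delta\right)$$
labels. With probability at least $1-\delta$ it returns a vector $w$ with $\mathrm{dis}(w)\le\epsilon$, and hence with excess error at most $\epsilon$.

Upper bounds on $k$ and $K$ and a lower bound on $\beta$ can be used in place of their true values.

Let $C$ be a sufficiently large absolute constant. Set
$$\delta_0=\frac{\delta}{20k},\qquad m=\Big\lceil C\Big(d\ln n+\ln\frac1{\delta_0}\Big)\Big\rceil,\qquad b=6k^2m,\qquad\Lambda=\Big(\frac{CKn}{\beta}\Big)^2,$$
where $n$ is the least power of two with $n\ge500k^3dm/\epsilon$. Thus $n=\tilde O(k^3d^2/\epsilon)$. Further set
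$$\tau=\frac\beta{100},\quad \rho=\Lambda^{-4k-35},\quad G=d\ln\frac{240}{\beta\rho},\quad\lambda=\frac{\beta}{C\ln(1/\delta_0)},\quad T=\Big\lfloor\frac{160G}{\lambda\beta}\Big\rfloor+1.$$
Since $G=O(dk\ln\Lambda)$ and $k^3d^2\le n\le\sqrt\Lambda/C$, we have
$$K\Lambda^{-1/2}\le\frac1n,\qquad K(n+K)\le\tau\Lambda^2,\qquad5G\sqrt d+1\le\Lambda,\qquad16(k+1)\sqrt d\le\Lambda.\tag{2}$$

The first procedure maintains a log-concave density over weight vectors. If $\mu$ and $\Sigma$ are estimates of its mean and covariance, we write $\sigma(x)=\sqrt{x^\top\Sigma x}$. The *band* is
$$\mathcal B=\{x\neq0:\ |\mu\cdot x|\le\tau\sigma(x)\ \text{ and }\ \sigma(x)\ge\rho|x|\}.$$
The loss is the convex function $\ell(u)=\frac\beta2|u|-u$.

> **Algorithm 1: Localize**
>
> Let $f_0$ be the uniform density on $\{w:|w|\le2\}$. For $t=0,\dots,T-1$:
>
> 1. Estimate the mean $\mu$ and covariance $\Sigma$ of $f_t$ by sampling, to the accuracy (8) in Appendix B.
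> 2. Draw $\lceil\Lambda^{10}\ln(T/\delta_0)\rceil$ fresh unlabeled examples. If none lies in $\mathcal B$, return $(\mu,\Sigma)$.
> 3. Request the label $y$ of the first example $x$ in $\mathcal B$, and let $\hat x=x/\sigma(x)$.
> 4. Set $f_{t+1}(w)\propto f_t(w)\exp(-\lambda\,\ell(y\,w\cdot\hat x))$.
>
> If the loop ends without returning, report failure.

The main algorithm also uses the following operation on a finite set $P$, a function $\varphi:P\to[-\infty,\infty]$ and a number $\alpha$.

> **Cut$(P,\varphi,\alpha)$**
>
> Among the $2k+1$ intervals $[\alpha+i,\alpha+i+1)$, $0\le i\le2k$, choose one that contains $\varphi(x)$ for the fewest $x\in P$. Discard those points. Return the set $P^-$ of points below the interval and the set $P^+$ of points above it.

> **Algorithm 2: Learning under a mixture**
>
> 1. Draw a set $S$ of $n$ unlabeled examples. Start a list of sets containing only $S$.
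> 2. While the list contains a set $P$ with $|P|>16db$, and for at most $2k-1$ rounds:
>
>    (a) Compute a Forster transform of $P$ (Fact 2), and apply it to all examples for the duration of this round. Run Localize to obtain $(\mu,\Sigma)$. Let $v$ maximize $\sigma$ over an orthonormal basis of $\mu^\perp$.
>
>    (b) **Labeling step**, if $\sigma(v)\le\Lambda^{-5}$. Let $H=\{x:|\mu\cdot x|\ge\Lambda^{-3}|\mu||x|\}$ and $r=\lceil2\beta^{-2}\ln(1/\delta_0)\rceil$. Draw $\lceil2nr/\delta_0\rceil$ fresh examples and request the labels of the first $r$ that lie in $H$. Let $s$ be the majority value of $y\,h_\mu(x)$ among them. Assign the label $s\,h_\mu(x)$ to each $x\in P\cap H$, and replace $P$ by $P\setminus H$.
>
>    (c) **Splitting step**, otherwise. Let $a=\Sigma v/\sigma(v)$ and
>    $$\varphi_1(x)=\frac1{2\ln\Lambda}\ln\frac{\max(|\mu\cdot x|,|a\cdot x|)}{|x|},\qquad\varphi_2(x)=\frac{\Lambda^7}{2}\cdot\frac{a\cdot x}{\mu\cdot x},$$
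>    with $\varphi_2(x)=+\infty$ when $\mu\cdot x=0$. Let $(P^-,P^+)=\mathrm{Cut}(P,\varphi_1,-2k-4)$.
>    - If $|P^-|>b$, replace $P$ by $P^-$ and $P^+$.
>    - Otherwise discard $P^-$. Let $\alpha_0$ be the $(b+1)$-st smallest value of $\varphi_2$ on $P^+$, and replace $P$ by the two sets returned by $\mathrm{Cut}(P^+,\varphi_2,\alpha_0+1)$.
> 3. By linear programming, return a $w$ with $\hat y\,(w\cdot x)\ge1$ for every $x\in S$ that was assigned a label $\hat y$.

**Overview of our analysis.** The algorithm tries to infer the noiseless labels of almost all of $S$. Localize works under any marginal. It stops with a region that contains $w^*$ and a band of negligible probability (Lemma 2).

If that region is thin in all directions orthogonal to $\mu$, then $w^*$ is nearly parallel to $\mu$. The Forster transform guarantees that some component has a large margin with respect to $\mu$, and this component gets labeled (Lemma 5).

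Otherwise the region is wide in a direction $a$ that is not parallel to $\mu$. A component on which $a$ and $\mu$ act differently would put mass in the band, by (R2). So $a\cdot x/\mu\cdot x$ is almost constant on each component, except on components where both numerator and denominator are tiny (Lemma 4). The first cut separates these exceptional components. The second cut separates the others according to the value of the ratio. The Forster transform rules out that all of them have the same value (Lemma 7).

### Proof of Theorem 1 and related lemmas

The first lemma is proved in Appendix B.

**Lemma 2.** Let the Massart condition hold, under any marginal $D$. Localize runs in polynomial time and requests at most $T$ labels. With probability at least $1-3\delta_0$ it returns $(\mu,\Sigma)$ with $|\mu|\le2$ such that

(a) $|(w^*-\mu)\cdot x|\le5G\sigma(x)+\rho|x|$ for all $x\in\mathbb R^d$;

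(b) $\Pr_D[\mathcal B]\le\Lambda^{-10}$.

For the analysis, attach to each point of $S$ the pair $(j,z)$ that generated it. The next lemma is proved in Appendix A.

**Lemma 3.** With probability at least $1-(k+1)\delta_0$, the sample $S$ has the following properties.

(a) Any $d$ of its points are linearly independent, and none is orthogonal to $w^*$.

(b) For every $j$ and every $u\in\mathbb R^d$, at most $m$ points of component $j$ satisfy $|u\cdot z|<|u||z|/\Lambda$. If $\pi_j<1/n$, then component $j$ contributes at most $m$ points.

(c) If $h_w$ and $h_{w^*}$ differ on $N$ points of $S$, then $\mathrm{dis}(w)\le(2N+m)/n$.

Assume from now on that $S$ has these properties. Consider one of the first $2k$ rounds, and assume that the Forster transform and Localize succeed in it.

We work in the coordinates of this round. The transform multiplies each $A_j$ by an invertible matrix, and it replaces $w^*$ by a vector that we rescale to unit length. It does not affect the pairs $(j,z)$ or the labels. By Fact 2, and because $|P|/(4d)>4b$,
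$$\text{for every }u\in\mathbb R^d,\text{ more than }4b\text{ points of }P\text{ satisfy }\ |u\cdot x|\ge\frac{|u||x|}{2\sqrt d}.\tag{3}$$

In a splitting step, the Cauchy–Schwarz inequality and the identities $a\cdot v=\sigma(v)$ and $\mu\cdot v=0$ give
$$|a\cdot x|\le\sigma(x)\ \text{ for all }x,\qquad|a-c\mu|>\Lambda^{-5}\ \text{ for all }c\in\mathbb R.\tag{4}$$
In a labeling step we put $a=0$.

Let $p_j=A_j^\top\mu$ and $q_j=A_j^\top a$, and let $e_j$ be a top right singular vector of $A_j$. A point of $S$ from component $j$ is *spoiled* in this round if $\pi_j<1/n$, or if $|u\cdot z|<|u||z|/\Lambda$ for some $u\in\{p_j,q_j,e_j\}$. A point is *sound* if it has not been spoiled in this or an earlier round. These notions are used only in the analysis.

Lemma 3(b) holds for all $u$ simultaneously, so each round spoils at most $3km$ points. Hence **at most $b$ points of $S$ are not sound**. A sound point of component $j$, scaled so that $|z|=1$, satisfies
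$$\frac{\|A_j\|}\Lambda\le|x|\le\|A_j\|,\qquad\frac{|p_j|}\Lambda\le|\mu\cdot x|\le|p_j|,\qquad\frac{|q_j|}\Lambda\le|a\cdot x|\le|q_j|.\tag{5}$$
All the comparisons below are invariant under this scaling.

The next lemma says that a nearly empty band forces components to be needles.

**Lemma 4.** In a splitting step, suppose $\pi_j\ge1/n$ and $\max(|p_j|,|q_j|)\ge\Lambda^{-4k-7}\|A_j\|$. Then $p_j\ne0$, and $|q_j-c_jp_j|\le\Lambda^{-8}|p_j|$ for some $c_j\in\mathbb R$.

*Proof.* We drop the index $j$. If $|q|\le\Lambda^{-8}|p|$, take $c=0$. Otherwise $|q|\ge\Lambda^{-4k-15}\|A\|$. Consider the wedge
$$\Omega=\{z:|p\cdot z|\le\tau|q\cdot z|\}.$$
Let $z\in\Omega$ satisfy $|q\cdot z|>\Lambda^{-20}|q||z|$, and let $x=Az$. By (4),
$$|\mu\cdot x|\le\tau|a\cdot x|\le\tau\sigma(x),\qquad\sigma(x)\ge|q\cdot z|\ge\Lambda^{-4k-35}\|A\||z|\ge\rho|x|.$$
So $x\in\mathcal B$. By Lemma 2(b), the bound $\pi\ge1/n$, and (R1),
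$$\Pr_{\mathcal Z}[\Omega]\le n\Lambda^{-10}+K\Lambda^{-10}.$$

In particular $\Omega\neq\mathbb R^d$, so the vectors $p+\tau q$ and $p-\tau q$ are nonzero. Their halfspaces disagree only inside $\Omega$. By (R2) and (2), the angle $\theta$ between them is at most $K(n+K)\Lambda^{-10}\le\tau\Lambda^{-8}$. This angle is acute, so $|p|^2>\tau^2|q|^2$, and in particular $p\neq0$.

Let $q^\perp$ be the part of $q$ orthogonal to $p$. The parallelogram spanned by $p\pm\tau q$ has area $2\tau|p||q^\perp|$. The product of its side lengths is at most $|p|^2+\tau^2|q|^2\le2|p|^2$. Hence $\tau|q^\perp|/|p|\le\sin\theta\le\tau\Lambda^{-8}$. ∎

**Lemma 5.** In a labeling step, some component has a sound point in $P$ and none in $P\setminus H$. With probability at least $1-2\delta_0$, all the labels assigned in the step agree with $h_{w^*}$.

*Proof.* Every unit vector $x\in\mu^\perp$ has $\sigma(x)\le\sqrt d\,\Lambda^{-5}$. By Lemma 2(a) and (2), it satisfies $|w^*\cdot x|\le\Lambda^{-4}$. Therefore $\mu\ne0$, and
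$$w^*=c\,\frac{\mu}{|\mu|}+e\qquad\text{with }|e|\le\Lambda^{-4}\text{ and }|c|\ge\tfrac12.$$
For nonzero $x\in H$, the first term of $w^*\cdot x$ has absolute value at least $\Lambda^{-3}|x|/2$, which exceeds $|e\cdot x|$. So $h_{w^*}=\mathrm{sign}(c)\,h_\mu$ on $H$.

By (3), some sound point of $P$ has $|\mu\cdot x|\ge|\mu||x|/(2\sqrt d)$. Let $j$ be its component. Then $\pi_j\ge1/n$, and (5) gives $|p_j|\ge|\mu|\|A_j\|/(2\sqrt d\,\Lambda)$. Consequently every $z$ with $|p_j\cdot z|\ge|p_j||z|/\Lambda$ satisfies
$$|\mu\cdot A_jz|\ge\frac{|\mu|\,\|A_j\|\,|z|}{2\sqrt d\,\Lambda^2}\ge\Lambda^{-3}|\mu|\,|A_jz|,$$
that is, $A_jz\in H$. In particular, all sound points of component $j$ lie in $H$.

By (R1) and (2), the same inequality gives $\Pr_D[H]\ge\pi_j(1-1/n)\ge1/(2n)$. By Markov's inequality applied to the waiting time, the step finds $r$ examples in $H$ except with probability $\delta_0$. For each of them, $\mathrm{sign}(c)\,y\,h_\mu(x)$ has mean at least $\beta$. By Hoeffding's inequality, $s=\mathrm{sign}(c)$ except with probability $e^{-r\beta^2/2}\le\delta_0$. ∎

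**Lemma 6.** Let $Q\subseteq S$. Suppose $\varphi$ is finite on the sound points of $Q$, and differs by at most $1$ between any two of them from the same component. Then $\mathrm{Cut}(Q,\varphi,\alpha)$ discards at most $b$ points, and no component has sound points in both returned sets.

*Proof.* The sound points of one component meet at most two of the $2k+1$ intervals. So some interval contains no sound point, and thus at most $b$ points. The chosen interval contains no more than that. Values on opposite sides of it differ by more than $1$. ∎

**Lemma 7.** A splitting step discards at most $3b$ points. It replaces $P$ by two sets that each contain a sound point, and no component has sound points in both.

*Proof.* **The first cut.** Let $\kappa_j=\max(|p_j|,|q_j|)/\|A_j\|$, which is positive because $a\ne0$. By (5), the sound points of component $j$ satisfy
$$\frac{\kappa_j}\Lambda\le\frac{\max(|\mu\cdot x|,|a\cdot x|)}{|x|}\le\kappa_j\Lambda.\tag{6}$$
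So Lemma 6 applies to $\varphi_1$.

By (3) and (4), more than $4b$ points have $|a\cdot x|/|x|\ge\Lambda^{-5}/(2\sqrt d)\ge\Lambda^{-6}$, and hence $\varphi_1\ge-3$. They lie above all the intervals of the cut, so $|P^+|>4b$. If $|P^-|>b$, then both sets contain a sound point and we are done.

**The second cut.** Suppose $|P^-|\le b$, so that $|P\setminus P^+|\le2b$. Every point of $P^+$ has $\varphi_1\ge-2k-3$. By (6), a component with a sound point in $P^+$ has $\kappa_j\ge\Lambda^{-4k-7}$, so Lemma 4 applies to it. By (5), its sound points satisfy
$$\left|\frac{a\cdot x}{\mu\cdot x}-c_j\right|=\frac{|(q_j-c_jp_j)\cdot z|}{|p_j\cdot z|}\le\frac{\Lambda^{-8}|p_j|}{|p_j|/\Lambda}=\Lambda^{-7}.$$
So Lemma 6 applies to $\varphi_2$ on $P^+$, and $\alpha_0$ is finite. The step discards at most $3b$ points in total.

The lower set contains all points of $P^+$ with $\varphi_2\le\alpha_0$, and there are more than $b$ of them. The upper set contains all points of $P^+$ with $\varphi_2\ge\alpha_0+2k+2$. Suppose there were at most $b$ of these. Then all but $4b$ points of $P$ would have $\varphi_2\in[\alpha_0,\alpha_0+2k+2)$. With $u=a-2\Lambda^{-7}\alpha_0\mu$, each such point would satisfy
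$$|u\cdot x|=2\Lambda^{-7}\,|\varphi_2(x)-\alpha_0|\,|\mu\cdot x|\le8(k+1)\Lambda^{-7}|x|<\frac{|u||x|}{2\sqrt d}.$$
Here we used $|\mu|\le2$, then (2) and (4). This contradicts (3). So both sets have more than $b$ points, and each contains a sound one. ∎

**Proof of Theorem 1.** In each round, the Forster transform, Localize and the majority vote fail with total conditional probability at most $6\delta_0$. Together with Lemma 3, the probability of any failure is at most $(k+1)\delta_0+12k\delta_0\le\delta$. Assume that none occurs.

Let $\nu(P)$ be the number of components with a sound point in $P$, and define
$$\Phi=\sum_{P\text{ in the list}}\max\{2\nu(P)-1,\,0\}.$$
Initially $\Phi\le2k-1$. Spoiling points cannot increase $\Phi$. By Lemma 5, a labeling step lowers some positive $\nu(P)$ by at least one. By Lemma 7, a splitting step replaces $\nu(P)$ by two positive numbers whose sum is at most $\nu(P)$. In both cases $\Phi$ drops by at least one.

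So if $2k-1$ rounds are executed, then $\Phi=0$ afterwards, and every set in the list has at most $b$ points. Hence, whenever the loop ends, every set in the list has at most $16db$ points.

The list then has at most $2k$ sets, and each round has discarded at most $3b$ points. The number of points of $S$ without an assigned label is therefore at most
$$32kdb+6kb\le35kdb=210k^3dm.\tag{7}$$
All assigned labels are correct. By Lemma 3(a), a multiple of $w^*$ is feasible for the linear program. The output $w$ agrees with $h_{w^*}$ on all labeled points, so Lemma 3(c) and (7) give
$$\mathrm{dis}(w)\le\frac{421k^3dm}{n}\le\epsilon.$$
The bound on the excess error follows from (1).

**Sample complexity analysis.** There are fewer than $2k$ rounds, and each requests at most
$$T+r=O\!\left(\frac{dk\ln\Lambda\,\ln(1/\delta_0)}{\beta^2}\right)$$
labels. Since $\ln\Lambda=O(\log(dkK/(\beta\epsilon\delta)))$, this gives the stated label bound.

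A round draws $O(T\Lambda^{10}\ln(T/\delta_0)+nr/\delta_0)$ unlabeled examples, which is polynomial. The only parameter that is exponentially small in $k$ is $\rho$. It enters the sample sizes and the running time only through $\ln(1/\rho)$. ∎

## 4 Whitening and Localization Do Not Work

One might hope to make a mixture well behaved by a linear map and then run a margin-based algorithm. Such algorithms move the hypothesis $w$ along vectors of the form $\mathbb E[g(w\cdot x,y)\,x]$, where $g$ encodes the loss and the band. The next example defeats both steps.

**Theorem 2.** For every $t\in(0,1)$ there is a mixture of three centered Gaussians in $\mathbb R^2$, with Massart noise of parameter $\beta=1/5$, such that:

(a) if $M$ is invertible and $Mx$ is $K$-regular, then $K\ge1/(6\sqrt t)$;

(b) the vector $w=(1,0)$ has excess error at least $1/30$, and yet $|\mathbb E[g(x_1,y)\,x_2]|\le13t$ for every measurable $g:\mathbb R\times\{-1,1\}\to[-1,1]$.

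*Proof.* Let $j$ be uniform in $\{1,2,3\}$, let $z$ be a standard Gaussian, and let
$$x=A_jz=(z_1,\ s_jz_1+tz_2),\qquad(s_1,s_2,s_3)=(-3,1,2).$$
Let $w^*$ be proportional to $(3,-2)$. Set $y=\xi\,h_{w^*}(x)$, where, given $j$, the sign $\xi$ is independent of $z$ and has mean $\beta_j$, with $(\beta_1,\beta_2,\beta_3)=(1/5,1,1/5)$. The Massart condition holds with $\beta=1/5$.

(a) The matrix $A_2^{-1}A_3$ has determinant $1$ and an entry equal to $1/t$, so its condition number is at least $t^{-2}$. It equals $(MA_2)^{-1}(MA_3)$. Hence one of $MA_2$ and $MA_3$ has condition number at least $1/t$. Let $u$ be the left singular vector of that matrix for the smaller singular value. On that component, $|u\cdot Mx|\le t|Mx|$ with probability at least $1/2$. So (R1) forces $K\sqrt t\ge1/6$.

(b) On component 3, the classifiers $h_w$ and $h_{w^*}$ disagree whenever $z_1z_2>0$. Thus $\mathrm{dis}(w)\ge1/6$, and (1) gives the bound on the excess error.

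Let $(\chi_1,\chi_2,\chi_3)=(1,1,-1)$ be the signs of the numbers $3-2s_j$, and let $y_0=\xi\chi_j\,\mathrm{sign}(z_1)$. Since $|3-2s_j|\ge1$, we have $y=y_0$ unless $|z_1|\le2t|z_2|$. Therefore
$$\big|\mathbb E[g(x_1,y)\,x_2]-\mathbb E[g(z_1,y_0)\,s_jz_1]\big|\le(t+2\cdot3\cdot2t)\,\mathbb E|z_2|\le13t.$$
Write $g(z_1,y_0)=g_0(z_1)+y_0\,g_1(z_1)$. Then
$$\mathbb E[g(z_1,y_0)\,s_jz_1]=\frac{\mathbb E[g_0(z_1)z_1]}3\sum_js_j+\frac{\mathbb E[g_1(z_1)|z_1|]}3\sum_j\beta_j\chi_js_j,$$
and both sums are zero. ∎

By (a) and Lemma 1, the parameters on which the bounds of [16, 28] depend blow up in every coordinate system as $t\to0$. By (b), the part of the update that could rotate $w$ tends to zero, although $w$ has constant excess error. The bounds of Theorem 1 do not depend on $t$.

## 5 Using Fewer Than $\Omega(k)$ Labels Does Not Work

The dependence of the label complexity on $k$ cannot be removed, even without noise. The proof adapts the circle example of Dasgupta [9].

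**Theorem 3.** Let $k\ge3$. Suppose an algorithm draws at most $N$ examples and requests at most $L$ labels. Suppose that, for every mixture of $k$ centered Gaussians in $\mathbb R^3$ and every noiseless homogeneous target, it has error at most $1/(4k)$ with probability at least $2/3$. Then $L\ge2k/3-1$.

*Proof.* Let $u_j=(\cos\frac{2\pi j}k,\sin\frac{2\pi j}k,1)$. Take the components $\mathcal N(0,u_ju_j^\top+t^2I)$ with equal weights. Fix $c\in(\cos\frac{2\pi}k,1)$, and let
$$w_0=(0,0,1),\qquad w_j=\Big(-\cos\frac{2\pi j}k,\,-\sin\frac{2\pi j}k,\,c\Big)\quad(1\le j\le k).$$
Then $w_j\cdot u_j<0$, and $w_j\cdot u_i>0$ for $i\ne j$.

Let $t\to0$. With probability $1-o(1)$, each $w_j$ labels the $N$ examples as $w_0$ does, except that it reverses the labels in component $j$. Moreover, any two of $w_1,\dots,w_k$ disagree with probability $2/k-o(1)$. So no classifier has error at most $1/(4k)$ for two of them.

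Run the algorithm on the labels of $w_0$. It queries at most $L$ components, and its output is accurate for at most one of $w_1,\dots,w_k$. For every other $j$, the run with target $w_j$ is identical and fails, except with probability $o(1)$. Averaging over $j$ gives $2/3\le(L+1)/k+o(1)$. ∎

## 6 Conclusions

Arbitrarily small excess error under Massart noise does not require the marginal to be round in any one coordinate system. It is enough for the marginal to be a mixture of polynomially many pieces, each regular in its own coordinates. The labels requested near the decision boundary reveal as much of this hidden structure as the learner needs.

Two questions remain. One is whether the label complexity of efficient algorithms grows like $k$ or like $k^2$. The other is whether the number of unlabeled examples can be brought close to the information-theoretic bound.

## Appendix A: Standard Tools and Probability Lemmas

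**Fact 1** (relative VC bounds; see [6, Section 5.1]). Draw $n\ge2$ independent points, and fix a class of sets of VC dimension $V\ge1$. With probability at least $1-\delta_0$, every set $R$ in the class, containing $N(R)$ of the points, satisfies
$$N(R)\le2n\Pr[R]+E\qquad\text{and}\qquad n\Pr[R]\le2N(R)+E,$$
where $E=O(V\ln n+\ln(1/\delta_0))$.

**Fact 2** (Forster transform [17, Theorem 1.5]). Let $P\subset\mathbb R^d$ have at least $d$ points, any $d$ of them linearly independent. With $\mathrm{poly}(|P|,d,\log(1/\delta_0))$ operations, and with probability at least $1-\delta_0$, one can find an invertible linear map after which
$$\frac1{|P|}\sum_{x\in P}\frac{(u\cdot x)^2}{|x|^2}\ge\frac1{2d}\qquad\text{for every unit vector }u.$$

The cited algorithm may instead return a proper subspace $W$ containing more than $|P|\dim(W)/d$ of the points. Linear independence excludes this outcome. Each summand above is at most $1$, so at least $|P|/(4d)$ of the summands are at least $1/(4d)$. This is the form used in (3).

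**Fact 3** ([22, Section 5]). Projections of log-concave distributions are log-concave. A log-concave real random variable $\xi$ with standard deviation $s$ has density at most $1/s$, and $\Pr[|\xi-\mathbb E\xi|>ts]\le e^{1-t}$ for all $t\ge0$. An isotropic log-concave density on $\mathbb R^2$ is bounded above by an absolute constant. On the disc of radius $1/9$ around the origin, it is bounded below by a positive absolute constant.

**Fact 4** (log-concave rounding and sampling [21]; see also [20, Theorems 1.6 and 1.7]). Let $F$ be a convex, $L$-Lipschitz, efficiently computable function on the ball of radius $2$ in $\mathbb R^d$. One can sample within total variation distance $\zeta$ of the density proportional to $e^{-F}$ in time $\mathrm{poly}(d,\log(2+L),1/\zeta)$.

These samplers take as input a small ball inside a level set. Such a ball is obtained from an approximate minimizer of $F$ and the Lipschitz bound.

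**Proof of Lemma 1.** (a) Two halfspaces at angle $\theta$ disagree on two sectors of the plane spanned by their normals. Inside the disc of radius $1/U$ these sectors have total area $\theta/U^2$, and hence probability at least $\theta/U^3$. This gives (R2).

For (R1), let $R=s^{-1/4}$. By Markov's inequality, $\Pr[|z|>R]\le dU\sqrt s$. If $|z|\le R$ and $|u\cdot z|\le s|z|$, then the projection of $z$ on a fixed plane containing $u$ lies in a rectangle of area $4sR^2=4\sqrt s$. This has probability at most $4U\sqrt s$.

(b) The event in (R1) is unchanged by the multiplication. The event in (R2) is unchanged unless $u\cdot z=0$ or $v\cdot z=0$, and these have probability zero by (R1). ∎

**Proof of Lemma 3.** By (R1) and the invertibility of the $A_j$, every hyperplane through the origin has probability zero under $D$. So (a) holds almost surely.

For (b), fix $j$ and consider the events "the component is $j$ and $|u\cdot z|<|z|/\Lambda$", for unit $u$. As functions of $z/|z|$ they are intersections of two halfspaces, so their VC dimension is $O(d)$. Each has probability at most $K\Lambda^{-1/2}\le1/n$. If $\pi_j<1/n$, add the event "the component is $j$" to the class. The first inequality of Fact 1 bounds all the counts by $m$, except with probability $\delta_0$.

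For (c), apply the second inequality of Fact 1 to the sets $\{h_w\ne h_{w^*}\}$, whose VC dimension is $d$. A union bound over these $k+1$ applications completes the proof. ∎

## Appendix B: Proof of the Localization Lemma

We prove Lemma 2.

**Estimates.** Let $\bar\mu$ be the mean of $f_t$, and let $\bar\sigma(x)$ be the standard deviation of $w\cdot x$ for $w\sim f_t$. We call the estimates in step $t$ *accurate* if $|\mu|\le2$ and, for all $x$,
$$|(\mu-\bar\mu)\cdot x|\le\tau\bar\sigma(x),\qquad\sigma(x)/2\le\bar\sigma(x)\le2\sigma(x).\tag{8}$$

Every queried point has $|\hat x|\le1/\rho$. So $f_t$ is proportional to $e^{-F}$ for a convex, $(2T/\rho)$-Lipschitz function $F$, and Fact 4 applies. In the isotropic coordinates of $f_t$, the fourth moments of the coordinates are bounded, by Fact 3. By Chebyshev's inequality, the empirical mean and covariance of $\mathrm{poly}(d,T,1/\tau,1/\delta_0)$ samples are therefore accurate with probability at least $1-\delta_0/T$. So all the estimates are accurate except with probability $\delta_0$.

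A step in which $\Pr_D[\mathcal B]>\Lambda^{-10}$ returns with probability at most $\delta_0/T$. Hence, except with probability $\delta_0$, part (b) holds if the procedure returns.

**The normalizer decreases, whatever the label.** Suppose the estimates in step $t$ are accurate and $x$ is queried. For $w\sim f_t$, the variable $\xi=w\cdot\hat x$ is log-concave. Its standard deviation lies in $[1/2,2]$, and $|\mathbb E\xi|\le3\tau$. By Fact 3 its density is at most $2$, which implies $\mathbb E|\xi|\ge1/8$. Fact 3 also gives $\mathbb E[\xi^2e^{|\xi|/4}]=O(1)$.

We use $e^u\le1+u+u^2e^{|u|}$ and $|\ell(u)|\le\frac32|u|$. For either value of $y$,
$$\mathbb E\,e^{-\lambda\ell(y\xi)}\le1+\lambda\Big(3\tau-\frac\beta{16}\Big)+O(\lambda^2)\le1-\frac{\lambda\beta}{40},\tag{9}$$
because $3\tau-\beta/16\le-\beta/32$ and $\lambda\le\beta/C$.

**The mass near $w^*$.** Let $W$ be the ball of radius $\beta\rho/120$ around $w^*$. Then $f_0(W)=e^{-G}$. Let $L_t$ be the sum of $\ell(y\,w^*\cdot\hat x)$ over the first $t$ queries.

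The loss $\ell$ is $\frac32$-Lipschitz and $|\hat x|\le1/\rho$. So on each query, the loss of any $w\in W$ exceeds that of $w^*$ by at most $\beta/80$. If the first $t$ estimates were accurate, then (9) gives
$$f_t(W)\ge\exp\Big(-G-\lambda L_t+\frac{\lambda\beta t}{80}\Big).\tag{10}$$

Suppose in addition that $\lambda L_t\le G$. Since $f_t(W)\le1$, (10) gives $t\le160G/(\lambda\beta)<T$.

Inequality (10) also gives $f_t(W)\ge e^{-2G}$. By the tail bound in Fact 3, for each $x$ there must be some $w\in W$ with $|(w-\bar\mu)\cdot x|\le(2G+2)\bar\sigma(x)$. If the estimates in step $t$ are accurate as well, then, since $G\ge10$,
$$|(w^*-\mu)\cdot x|\le(2G+2+\tau)\bar\sigma(x)+\rho|x|\le5G\sigma(x)+\rho|x|.\tag{11}$$
This is part (a). It remains to show that $\lambda L_t$ stays at most $G$.

**The loss of $w^*$.** Stop the process when the procedure ends, when an estimate is inaccurate, or when $\lambda L_t>G$. Before that time (11) holds, so the next queried point satisfies
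$$g:=|w^*\cdot\hat x|\le\tau+5G+1\le6G.$$
Let $X=\ell(y\,w^*\cdot\hat x)$, so that $|X|\le\frac32g$. Condition on the past and on $x$. The Massart condition gives
$$\mathbb EX\le\frac\beta2g-\beta g=-\frac{\beta g}2.$$
Put $\gamma=\beta/(30G)$. Then $|\gamma X|\le1$ and $\frac94\gamma g\le\frac\beta2$, so
$$\mathbb E\,e^{\gamma X}\le1-\frac{\gamma\beta g}2+\frac94\gamma^2g^2\le1.$$
Thus the stopped process $e^{\gamma L_t}$ is a nonnegative supermartingale that starts at $1$. By Ville's maximal inequality, it exceeds $e^{\gamma G/\lambda}$ with probability at most
$$e^{-\gamma G/\lambda}=e^{-\beta/(30\lambda)}\le\delta_0.$$

Outside the three events of probability at most $\delta_0$ identified above, all the estimates are accurate and $\lambda L_t\le G$ throughout. The procedure then cannot make $T$ queries, so it returns, and its output satisfies (a) and (b). ∎
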